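# The Gaussian Deconvolution Problem in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Observations in a separable Hilbert space are contaminated by Gaussian error with known covariance. We determine the minimax error for the mean of a bounded test function, in the worst case over functions of smoothness $s\le2$. We also determine the minimax Wasserstein error for signals whose coordinate second moments do not exceed those of the error. Both are governed by one explicit function of the error spectrum, with constants free of the dimension, the covariance and the sample size. The estimator is built from the square of a truncated Hermite series. For $s>2$ the formula holds for isotropic error but fails for some covariances. In every separable Banach space and for $s\le1$, ignoring the error is optimal in order while $\log n$ is below a small multiple of the effective dimension.

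**Key words:** Deconvolution; Minimax risk; Hermite polynomials; Functional data; Wasserstein distance; Secret sharing.

## 1. INTRODUCTION

Deconvolution asks what can be learned about the law of a signal from noisy measurements. For Gaussian error in a fixed dimension the rates have long been known. They say little when a measurement is a long vector or a curve, because their constants depend on the dimension. Suppose that $Y_1,\dots,Y_n$ are independent observations from the model

$$Y=X+Z,\qquad Z=\sum_j\sigma_j\zeta_je_j .$$

Here $(e_j)$ is an orthonormal basis of a real separable Hilbert space $H$, the $\zeta_j$ are independent standard normal variables, and $X$ is independent of $Z$ with unknown law $P$. The numbers $\sigma_1\ge\sigma_2\ge\dots\ge0$ are known, and $0<\sum\sigma_j^2<\infty$. We put $\sigma_j=0$ for $j>\dim H$. The aim is to estimate $\int h\,dP$ for a given function $h$, or $P$ itself.

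On the line, Carroll and Hall (1988) and Fan (1991) found the logarithmic minimax rates. Masry and Rice (1992) deconvolved by a series of derivatives, and Cho and Park (1996) studied a version of this series with Abel weights. Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011) treated nonsmooth averages by approximation and moment matching. Dedecker and Michel (2013) obtained the Wasserstein rate $(\log n)^{-1/2}$ in each fixed dimension. Delaigle and Meister (2021) estimated the density of the observations for curves contaminated by Brownian motion. For a single observation in a Banach space, Koltchinskii and Zhilova (2021) estimated functionals of smoothness $s$ with bias of order $(E\|Z\|^2)^{s/2}$. They proved their risk bound optimal for isotropic Euclidean error.

We show that the dependence on sample size and covariance together is described by

$$r_m=\frac1{\sqrt m}\sum_{j\le m}\sigma_j+\Big(\sum_{j>m}\sigma_j^2\Big)^{1/2},\qquad m=\lceil\log (en)\rceil. \tag{1.1}$$

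For bounded test functions of smoothness $s\le2$, the worst minimax error has order $\min(1,n^{-1/2}+r_m^s)$. If $E\langle X,e_j\rangle^2\le\sigma_j^2$ for all $j$, the minimax Wasserstein error has order $r_m$ (Theorem 3.4). In both problems the one-dimensional rate therefore survives in infinite dimension exactly when $\sum\sigma_j<\infty$.

The results include the case of one observation. There they show that the bound of Koltchinskii and Zhilova is optimal for every Hilbert covariance when $s\le2$, and in every separable Banach space when $s\le1$ (Theorem 3.6). For $s>2$ it is not always optimal (Proposition 3.5).

## 2. ESTIMATOR

Fix $s>0$ and let $\kappa=\lceil s\rceil-1$. Let $\mathcal H^s$ consist of the functions $h:H\to\mathbb R$ whose Fréchet derivatives satisfy, in operator norm,

$$\|D^jh(x)\|\le1\quad(0\le j\le\kappa),\qquad \|D^\kappa h(x)-D^\kappa h(y)\|\le\|x-y\|^{s-\kappa}.$$

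Let $\mathcal P$ be the set of laws with $E\langle X,e_j\rangle^2\le\sigma_j^2$ for every $j$. We study three risks:

$$R_n=\sup_{h\in\mathcal H^s}\inf_{\hat\theta}\sup_PE\Big|\hat\theta-\int h\,dP\Big|,\qquad
R_n^*=\sup_{h\in\mathcal H^s}\inf_{\hat\theta}\sup_{x_1,\dots,x_n}E\Big|\hat\theta-\frac1n\sum_ih(x_i)\Big|,$$

$$R_n^W=\inf_{\hat P}\sup_{P\in\mathcal P}E\,W_1(\hat P,P).$$

In $R_n$ the law $P$ is unrestricted. In $R_n^*$ the signals are fixed and $Y_i=x_i+Z_i$. The distance $W_1(P,Q)$ is the supremum of $\int h\,d(P-Q)$ over 1-Lipschitz $h$. Conditioning on the signals gives $R_n\le R_n^*+n^{-1/2}$.

Throughout Sections 2 and 3, the positive constants $c,C$ and those implied by $\asymp$ depend at most on $s$. Put $S_v=\sum_{j\le v}\sigma_j$ and $r_0=(\sum\sigma_j^2)^{1/2}$, and define $r_v$ by (1.1) for every integer $v\ge1$. Then

$$r_0\le\sqrt v\,r_v,\qquad r_v\le2\sqrt{m/v}\;r_m\quad(1\le v\le m). \tag{2.1}$$

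The second inequality follows from $\sum_{v<j\le m}\sigma_j^2\le\sigma_vS_m\le S_m^2/v$.

Let $H_k$ be the monic Hermite polynomials for the standard normal density $\varphi$. Write $\|\cdot\|_p$ for Gaussian $L^p$ norms. Let $U_\rho$ multiply each Hermite product of total degree $k$ by $\rho^k$.

**Lemma 2.1.** (a) If $(\zeta_j,\eta_j)$ are independent standard bivariate normal pairs with correlation $\rho$, then $E(p(\zeta)\mid\eta)=U_\rho p(\eta)$.

(b) For $0\le\rho\le1$, $\|U_\rho p\|_2\le\|p\|_{1+\rho^2}$. A polynomial $q$ of degree at most $D$ satisfies $\|q\|_4\le3^{D/2}\|q\|_2$.

(c) If $T$ has polynomial growth and $F(x)=ET(x+Z)$, then

$$\operatorname{Var}T(x+Z)=\sum_{j\ge1}\frac1{j!}\sum_{i_1,\dots,i_j}\sigma_{i_1}^2\cdots\sigma_{i_j}^2\big(\partial_{i_1}\cdots\partial_{i_j}F(x)\big)^2.$$

(d) For complex $\tau$ with $|\tau|<1$, let

$$\psi_\tau(z)=(1-|\tau|^2)^{1/4}\sum_{k\ge0}\frac{(-\tau)^k}{2^kk!}H_{2k}(z). \tag{2.2}$$

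Then $|\psi_\tau|^2\varphi$ is the centered normal density with variance $|1-\tau|^2/(1-|\tau|^2)$.

**Proof.** Parts (a) and (b) are Mehler's formula and Nelson's inequality; see Janson (1997). Part (c) is Parseval's identity, since $E[T(x+Z)H_\alpha(\zeta)]=\sigma^\alpha\partial^\alpha F(x)$ for each multi-index $\alpha$. By Mehler's formula the series in (2.2) sums to $(1-\tau)^{-1/2}\exp\{-\tau z^2/(2(1-\tau))\}$, which gives (d). ∎

The coefficients in (2.2) are the Abel weights of Cho and Park (1996). We give each principal direction its own parameter, truncate by total degree, and then square. Squared kernels are classical in approximation theory; see Newman and Shapiro (1964). Here positivity controls the bias and Nelson's inequality controls the variance, both independently of the dimension.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$.

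**Proposition 2.2.** For every integer $v\ge1$ there is a polynomial $p\ge0$ in $\zeta_1,\dots,\zeta_v$, of degree at most $4v$, such that

$$Ep(\zeta)=1,\qquad\|p\|_2\le9^v,\qquad E\big[\|Z\|^sp(\zeta)\big]\le Cr_v^s.$$

**Proof.** Put $\tau_j=v\sigma_j/(S_v+v\sigma_j)$ for $j\le v$, and $\tau_j=0$ otherwise. Then

$$1-\tau_j\ge\frac1{2v},\qquad\sum_j\frac{\tau_j}{1-\tau_j}=v,\qquad\sum_j\sigma_j^2(1-\tau_j)\le r_v^2. \tag{2.3}$$

For real $t$ write

$$\Psi_t=\prod_{j\le v}\psi_{\tau_je^{it}}(\zeta_j)=\sum_{k\ge0}e^{ikt}\Psi^{(k)},$$

where $\Psi^{(k)}$ is a real combination of Hermite products of total degree $2k$. Define

$$q=\sum_k\chi(k/v)\Psi^{(k)},\qquad p=q^2/\|q\|_2^2.$$

The numbers $\|\Psi^{(k)}\|_2^2$ form a probability distribution with generating function $\prod_j\{(1-\tau_j^2)/(1-\tau_j^2y)\}^{1/2}$. Its mean is $\sum_j\tau_j^2/(2(1-\tau_j^2))\le v/4$. Markov's inequality therefore gives $\|q\|_2^2\ge1/2$. Since $q$ has degree at most $2v$, Lemma 2.1(b) gives $\|p\|_2\le9^v$.

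Under the probability with density $|\Psi_{t/v}|^2$, the $\zeta_j$ are independent centered normal variables. By Lemma 2.1(d) and (2.3), their variances are at most

$$\frac{(1-\tau_j)^2+t^2/v^2}{1-\tau_j}\le(1-\tau_j)(1+4t^2).$$

The equivalence of moments of Gaussian norms yields

$$E\big[\|Z\|^s|\Psi_{t/v}|^2\big]\le Cr_v^s(1+4t^2)^{s/2}.$$

Write $\chi(y)=\int\hat\chi(t)e^{ity}dt$, with $\hat\chi$ rapidly decreasing. Then $q=\int\hat\chi(t)\Psi_{t/v}\,dt$, and Minkowski's inequality gives

$$\big(E[\|Z\|^sq^2]\big)^{1/2}\le Cr_v^{s/2}\int|\hat\chi(t)|(1+4t^2)^{s/4}dt\le Cr_v^{s/2}.\qquad∎$$

For $1\le l\le\kappa+1$ put $a_l=(-1)^{l-1}\binom{\kappa+1}{l}$ and $b_l=\sqrt{4l^2-1}$. Let $Z'=\sum\sigma_j\zeta_j'e_j$ be an independent copy of the error. The estimator is

$$\hat\theta_h=\frac1n\sum_{i=1}^nT_h(Y_i),\qquad T_h(y)=\sum_{l=1}^{\kappa+1}a_l\,E\big[h(y+b_lZ')\,(U_{2l/b_l}\,p)(\zeta')\big]. \tag{2.4}$$

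Since $(2l/b_l)^2\le4/3$, we have

$$\|U_{2l/b_l}\,p\|_2\le(4/3)^{2v}9^v=16^v. \tag{2.5}$$

**Proposition 2.3.** For $h\in\mathcal H^s$ and $x\in H$,

$$|ET_h(x+Z)-h(x)|\le Cr_v^s,\qquad \big(\operatorname{Var}T_h(x+Z)\big)^{1/2}\le C(\sigma_1+16^vr_0^s).$$

When $s=1$, the first bound holds for every 1-Lipschitz $h$.

**Proof.** Condition on $\eta=(\zeta+b_l\zeta')/(2l)$, whose correlation with $\zeta'$ is $b_l/(2l)$. Lemma 2.1(a) gives

$$ET_h(x+Z)=\sum_la_lE\big[h(x+2lZ)p(\zeta)\big]. \tag{2.6}$$

Let $g$ be the Taylor polynomial of $h$ at $x$ of degree $\kappa$, so that $|h(y)-g(y)|\le\|y-x\|^s$. Differences of $g$ of order $\kappa+1$ vanish. Hence (2.6), applied to $g$, gives $ET_g(y+Z)=g(y)$ for all $y$. Applying (2.6) to $h-g$ and using Proposition 2.2 proves the bias bound.

By (2.5) and the Cauchy–Schwarz inequality, $\|T_{h-g}(x+Z)\|_2\le C16^vr_0^s$. For $T_g$ use Lemma 2.1(c) with $F=g$. For $j\le\kappa$ the sum over $i_1$ is at most $\sigma_1^2$, because $\|D^jh(x)\|\le1$. Thus

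$$\operatorname{Var}T_g(x+Z)\le\sum_{j=1}^\kappa\sigma_1^2r_0^{2j-2}\le C(\sigma_1^2+r_0^{2s}),$$

as is seen by separating the cases $r_0\le1$ and $r_0>1$. ∎

**Theorem 2.4.** For every $s>0$,

$$R_n^*\le C\min(1,\sigma_1n^{-1/2}+r_m^s),\qquad R_n\le C\min(1,n^{-1/2}+r_m^s).$$

**Proof.** Take $v=\lceil m/12\rceil$, so that $16^v\le Cn^{1/4}$. By Proposition 2.3 and (2.1), the error of (2.4) for fixed signals is at most

$$C\big(r_v^s+\sigma_1n^{-1/2}+n^{-1/4}m^{s/2}r_m^s\big)\le C(\sigma_1n^{-1/2}+r_m^s).$$

The estimator zero has error at most one, so the first bound follows.

For the second, it remains to remove the term $\sigma_1n^{-1/2}$ when $\sigma_1>1$ and $r_m<1$. In that case $\sigma_1\le\sqrt m\,r_m$ gives $\sigma_1\le\sqrt m$ and $r_m\ge m^{-1/2}$. Hence $\sigma_1n^{-1/2}\le Cm^{-s/2}\le Cr_m^s$. ∎

**Theorem 2.5.** There is an absolute constant $C$ such that $R_n^W\le Cr_m$.

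**Proof.** Take $s=1$ and the same $v$. Let

$$\mathcal N=\Big\{\frac{iS_v}{v}\sum_{j\le v}k_je_j:\ i=1,\dots,v,\ \ k\in\mathbb Z^v,\ \ \sum|k_j|\le v\Big\},$$

omitting indices above $\dim H$. This set has at most $v2^v\binom{2v}v\le16^v$ points.

For $X\sim P\in\mathcal P$, put $V=\sum_{j\le v}|\langle X,e_j\rangle|/S_v$, so that $EV\le1$. If $V\le v$, take $i=\max(1,\lceil V\rceil)$, round the first $v$ coordinates toward zero to multiples of $iS_v/v$, and discard the others. This gives a point of $\mathcal N$, and the rounding error is at most $(V+1)S_v/\sqrt v$. If $V>v$, use the point zero, noting that $E[\|X\|1_{V>v}]\le r_0/\sqrt v\le r_v$. Hence

$$E\operatorname{dist}(X,\mathcal N)\le3r_v.$$

Put $M=vr_v$. Clipping a 1-Lipschitz function with $h(0)=0$ at $\pm M$ changes its integral by at most $r_0^2/M\le r_v$. Among the 1-Lipschitz functions bounded by $M$, choose a family $\mathcal F$ of size at most $(2v+1)^{|\mathcal N|}$ that approximates each of them within $r_v$ on $\mathcal N$. Then, for $P,Q\in\mathcal P$,

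$$W_1(P,Q)\le\max_{h\in\mathcal F}\Big|\int h\,d(P-Q)\Big|+16r_v. \tag{2.7}$$

For $h\in\mathcal F$, (2.5) gives $|T_h|\le16^vM$. By Proposition 2.3 and Hoeffding's inequality,

$$E\max_{h\in\mathcal F}\Big|\hat\theta_h-\int h\,dP\Big|\le Cr_v+C\,64^vv^2n^{-1/2}r_v\le Cr_v,$$

since $(\log64)/12<1/2$. Choose $\hat P\in\mathcal P$ to minimize $\max_{h\in\mathcal F}|\hat\theta_h-\int h\,d\hat P|$ within $r_v$. The result follows from (2.7) and (2.1). ∎

## 3. OPTIMALITY

Write $\gamma$ for the standard normal law on a Euclidean space, and $\|\nu\|_{\rm var}$ for the total mass of $|\nu|$. Call two signal laws a *$\delta$-pair* if they are carried by sets at distance at least $\delta$ and the corresponding laws of $Y$ differ by at most $1/n$ in $\|\cdot\|_{\rm var}$.

The two error probabilities of any test between such laws, based on $n$ observations, sum to at least $1/2$. Suppose some $h\in\mathcal H^s$ is at most $a$ on one set and at least $a+\Delta$ on the other. Then Le Cam's argument gives

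$$R_n\ge\Delta/8,\qquad R_n^*\ge\Delta/8. \tag{3.1}$$

For $R_n^*$, draw the $x_i$ independently from either law. Likewise, a $\delta$-pair in $\mathcal P$ gives $R_n^W\ge\delta/8$.

We first treat a single block of coordinates.

**Lemma 3.1.** Let $D\ge d\ge1$ be integers. There are probability measures $\mu_z$, $z\in\{0,1\}^d$, on $\mathbb R^d$ with disjoint finite supports, such that distinct points in the union of the supports are at least $cd/\sqrt D$ apart, and

$$\|(\mu_z-\mu_{z'})*\gamma\|_{\rm var}\le e^{-D}\quad\text{for all }z,z'.$$

**Proof.** Put $R^2=D/e^3$ and $\delta=Rd/(4eD)$. A maximal $\delta$-separated subset of the ball of radius $R$ has at least $(R/\delta)^d\ge2^d\binom{D+d}d$ points. Map each point to its vector of nonconstant monomials of degree at most $D$.

Tverberg's theorem (1966) states that any $(q-1)(N+1)+1$ points of $\mathbb R^N$ can be split into $q$ parts whose convex hulls have a common point. With $q=2^d$ it gives disjointly supported measures $\mu_z$ having the same moments up to degree $D$.

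For $\nu=\mu_z-\mu_{z'}$, the squared $L^2(\gamma)$ norm of $d(\nu*\gamma)/d\gamma$ is

$$\iint e^{\langle x,x'\rangle}d\nu(x)\,d\nu(x')\le4\sum_{j>D}\frac{R^{2j}}{j!}\le4\sum_{j>D}e^{-2j}\le e^{-2D}.\qquad∎$$

In a plain product of such blocks, each block must hide the hypothesis from all $n$ observations by itself. To reach the sum $S_m$ in (1.1), we let the blocks share this task. We use the secret sharing scheme of Komargodski, Naor and Yogev (2018), in the following form. Its share sizes match the dimensions of dyadic blocks.

**Lemma 3.2.** Let $\mathcal A$ be a family of nonempty subsets of $\{0,\dots,K\}$ that is closed under taking supersets. There are laws $\pi_0,\pi_1$ on $\prod_{k=0}^K\{0,1\}^{2^k}$ whose marginals on $I$ coincide for $I\notin\mathcal A$ and have disjoint supports for $I\in\mathcal A$.

**Proof.** Fix $\omega\in\{0,1\}$. Put $\xi_\emptyset=0$ and $\xi_J=\omega$ for $J\in\mathcal A$. Let the remaining $\xi_J$ be independent fair bits. Let $z_k$ list the sums $\xi_J+\xi_{J\setminus\{k\}}$ modulo two over the $2^k$ sets $J$ with $\max J=k$, and let $\pi_\omega$ be the law of $(z_k)$.

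By telescoping, $(z_k)_{k\in I}$ determines $\xi_I$, which equals $\omega$ if $I\in\mathcal A$. If $I\notin\mathcal A$, flip every $\xi_J$ with $J\not\subset I$. No member of $\mathcal A$ is contained in $I$, so this exchanges the laws of $\xi$ for $\omega=0$ and $\omega=1$. It leaves $z_k$ unchanged for each $k\in I$. ∎

**Proposition 3.3.** The class $\mathcal P$ contains a finitely supported $cr_m$-pair, where $c$ is absolute.

**Proof.** Split $x\in\mathbb R^{2^{K+1}-1}$ into blocks $x_{(k)}=(x_j)_{2^k\le j<2^{k+1}}$, $0\le k\le K$. Put $\lambda_k=\sigma_{2^{k+1}-1}$ and $\Lambda x=\sum\sigma_jx_je_j$. Then

$$\|\Lambda x\|^2\ge|x|_\lambda^2:=\sum_k\lambda_k^2|x_{(k)}|^2.$$

Also, $\Lambda x+Z$ can be generated from $x+\zeta$. We may therefore work with standard normal error and the seminorm $|\cdot|_\lambda$.

Call $k$ *small* if $2^k\le m$, and *large* otherwise. Set

$$A=\sum_{k\text{ small}}2^k\lambda_k>0,\qquad B=\sum_{k\text{ large},\,k\le K}2^k\lambda_k^2.$$

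We have $\lambda_0=\sigma_1$, and $\sigma_j\le\lambda_{k-1}$ in block $k\ge1$. It follows that $S_m\le3A$ and

$$\sum_{j>m}\sigma_j^2\le3m\sigma_m^2+2\sum_{2^k>m}2^k\lambda_k^2.$$

Since $m\sigma_m\le S_m$, we can choose $K$ with $2^K>m$ and $r_m^2\le C(A^2/m+B)$.

*Construction.* Put $\ell_k=2^k+2m\,2^k\lambda_k/A$ for small $k$, and $\ell_k=2^k$ for large $k$. The sum of $\ell_k$ over small $k$ is at most $4m$. Take the measures $\mu_{k,z}$ of Lemma 3.1 with $d=2^k$ and $D=\lceil20\ell_k\rceil$. Write $\ell(I)=\sum_{k\in I}\ell_k$, apply Lemma 3.2 to $\mathcal A=\{I:\ell(I)\ge m\}$, and define

$$P_\omega=\int\bigotimes_k\mu_{k,z_k}\,d\pi_\omega(z),\qquad\omega=0,1.$$

*Separation.* Let $x,x'$ be support points of $P_0,P_1$, with labels $z,z'$. The set $I=\{k:z_k=z_k'\}$ is not in $\mathcal A$. Hence it contains only small indices, and $\sum_{k\in I}2^k\lambda_k<A/2$. Applying the Cauchy–Schwarz inequality to the small indices outside $I$, we get

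$$|x-x'|_\lambda^2\ge c\sum_{k\notin I}\frac{(2^k\lambda_k)^2}{\ell_k}\ge c\Big(\frac{A^2}{16m}+B\Big)\ge cr_m^2.$$

*Closeness of the observations.* Write $\mu_{k,z}*\gamma=\mu_{k,0}*\gamma+\nu_{k,z}$ and expand the product over $k$. The term containing $\nu_{k,z_k}$ exactly for $k\in I$ depends only on $(z_k)_{k\in I}$. Its integral against $\pi_0-\pi_1$ vanishes unless $I\in\mathcal A$. Therefore

$$\|(P_0-P_1)*\gamma\|_{\rm var}\le2\sum_{I\in\mathcal A}e^{-20\ell(I)}\le2e^{-10m}\prod_k(1+e^{-10\cdot2^k})\le e^{-9m}=:\epsilon.$$

*Second moments.* Add an independent standard normal vector to $X+\zeta$, and also subtract it. This produces $Y'=X+\sqrt2\zeta'$ and $Y''=X+\sqrt2\zeta''$ with independent errors. Their joint laws under $P_0$ and $P_1$ differ by at most $\epsilon$.

Let $G_\omega$ be the law of $Y'$, and let $P_\omega^y$ be the conditional law of $(X-y)/\sqrt2$ given $Y'=y$. Put $M(x)=\max_k2^{-k}|x_{(k)}|^2$. Then

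$$\int\|(P_0^y-P_1^y)*\gamma\|_{\rm var}\,dG_0(y)\le2\epsilon,\qquad
\iint M\,dP_\omega^y\,dG_\omega(y)=EM(\zeta')\le1+\sum_k\sqrt{2^{1-k}}<6.$$

By Markov's inequality and $\|G_0-G_1\|_{\rm var}\le\epsilon$, there is a $y$ for which the first integrand is at most $10\epsilon\le1/n$ and $\int M\,dP_\omega^y\le30$ for both $\omega$.

Every symmetric matrix is orthogonally similar to one with constant diagonal. We can thus rotate each block so that every coordinate has second moment at most $60$ under $P_0^y+P_1^y$. These rotations preserve $\gamma$ and $|\cdot|_\lambda$. Finally divide the signals by $8$, which cannot increase the variation distance of the observations. The images under $\Lambda$ form the required pair. ∎

We now obtain the main result.

**Theorem 3.4.** The following statements hold for every $n\ge1$ and every error covariance.

(a) If $0<s\le2$, then

$$R_n\asymp\min(1,n^{-1/2}+r_m^s),\qquad R_n^*\asymp\min(1,\sigma_1n^{-1/2}+r_m^s).$$

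(b) With absolute constants, $R_n^W\asymp r_m$.

(c) For every $s>0$, the upper bounds in (a) hold. The lower bounds hold with $r_m$ replaced by

$$\underline r_m=\sup_{d\ge1}\frac{d\,\sigma_d}{\sqrt{d+m}}.$$

**Proof.** The upper bounds are Theorems 2.4 and 2.5. Proposition 3.3 gives the lower bound in (b).

For the terms containing $n^{-1/2}$, use $h(x)=\frac12\sin\langle x,e_1\rangle$ and the usual two-point argument. For $R_n$, compare two laws on $\{0,\pi e_1/2\}$ with weights $1/2\pm c/\sqrt n$. For $R_n^*$, compare $x_i\equiv0$ with $x_i\equiv c\min(1,\sigma_1/\sqrt n)e_1$.

For the remaining term in (a), take the pair $P_0,P_1$ of Proposition 3.3. Put $\delta=\min(1,cr_m)$ and

$$u(x)=\min\{1,\operatorname{dist}(x,\operatorname{supp}P_0)/\delta\}.$$

By Lasry and Lions (1986), a bounded $L$-Lipschitz function on a Hilbert space is, for each $\varepsilon>0$, uniformly within $CL^2\varepsilon$ of an $L$-Lipschitz function with $(C/\varepsilon)$-Lipschitz gradient, where $C$ is absolute. Taking $\varepsilon$ to be a small multiple of $\delta^2$ gives a function $\tilde u$ with

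$$|\tilde u-u|\le1/4,\qquad\|D\tilde u\|\le1/\delta,\qquad\operatorname{Lip}(D\tilde u)\le C/\delta^2.$$

For $s\le2$, a small constant multiple of $\delta^s\tilde u$ lies in $\mathcal H^s$. Now (3.1) proves (a).

For (c), take two measures from Lemma 3.1 with $D=d+m$ and map them by $x\mapsto\sum_{j\le d}\sigma_jx_je_j$. They form a $\delta$-pair $P_0,P_1$ with $\delta=\min(1,cd\sigma_d/\sqrt{d+m})$, and all their support points are at least $\delta$ apart. The function

$$u(x)=\sum_{a\in\operatorname{supp}P_1}\chi(9\|x-a\|^2/\delta^2)$$

is a sum of disjoint bumps, so $\|D^ju\|\le C\delta^{-j}$ for $j\le\kappa+1$. A small constant multiple of $\delta^su$ lies in $\mathcal H^s$, and (3.1) applies. ∎

The restriction $s\le2$ in part (a) cannot be removed.

**Proposition 3.5.** Let $s>2$. For all positive integers $N$ and $n$ there is a finite-dimensional model with

$$r_m\ge1/2,\qquad R_n^*\le CN^{1-s/2},\qquad R_n\le CN^{1-s/2}+n^{-1/2}.$$

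**Proof.** Let $H=\prod_{k=1}^N\mathbb R^{d_k}$, with error covariance $I/(Nd_k)$ in factor $k$. The dimensions $d_k\ge2m$ will be chosen successively. Then $r_0=1$ and $r_m\ge1/2$. Averaging gives $R_n^*\le R_1^*$, so it suffices to treat one observation $Y=x+Z$. Put $\epsilon=N^{-s/2}$.

As before, generate independent observations $Y',Y''$ with doubled error covariance. Let $B_k$ be the ball of radius two about the $k$-th component of $Y'$. For large $d_k$, it contains $x_k$ with probability at least $1-\epsilon$.

Condition on $Y'$ and put $h_N=h$. Suppose that $h_k\in\mathcal H^s$, a function of the first $k$ factors, has been built from $Y'$ and $Y''_{k+1},\dots,Y''_N$. Condition on these as well. For $u\in B_1\times\dots\times B_{k-1}$, let

$$F(u)=T_{h_k(u,\cdot)}(Y_k''),$$

using (2.4) with $v=1$ and the error law of $Y_k''$. Proposition 2.3 gives $|EF(u)-h_k(u,x_k)|\le C\epsilon$.

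By (2.5), $F$ is $C$-Lipschitz in $(u,Y_k'')$. The Gaussian Poincaré inequality then gives $\operatorname{Var}F(u)\le C/d_k$. The domain of $u$ has an $\epsilon$-net whose size depends only on $\epsilon,d_1,\dots,d_{k-1}$. For sufficiently large $d_k$, Chebyshev's inequality therefore shows that, with probability at least $1-\epsilon$,

$$\sup_u|F(u)-h_k(u,x_k)|\le C\epsilon.$$

Choose $h_{k-1}\in\mathcal H^s$ to minimize the uniform distance to $F$ on this domain, within $\epsilon$. The function $h_k(\cdot,x_k)$ is a competitor, so $|h_{k-1}(u)-h_k(u,x_k)|\le C\epsilon$ there.

The procedure ends with a number $h_0\in[-1,1]$. Outside an event of probability at most $2N\epsilon$, summing the errors gives $|h_0-h(x)|\le CN\epsilon$. ∎

Finally, we consider arbitrary norms. For $s\le1$, the definitions of $\mathcal H^s$, $R_n$ and $R_n^*$ apply in any Banach space, and so does (3.1).

We use the majorizing measure theorem (Talagrand 2014). For finite $T\subset\mathbb R^d$,

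$$E\max_{t\in T}\langle t,\zeta\rangle\asymp\inf\max_{t\in T}\sum_{i\ge0}2^{i/2}\operatorname{diam}A_i(t). \tag{3.2}$$

The infimum is over successively finer partitions $\mathcal T_i$ of $T$ with $|\mathcal T_0|=1$ and $|\mathcal T_i|\le N_i:=2^{2^i}$, and $A_i(t)$ is the cell containing $t$. The proof below applies the random sampling idea of Wyner (1975) at every level of these partitions.

**Theorem 3.6.** Let $Z\ne0$ be a centered Gaussian element of a separable Banach space, and let $0<s\le1$. Put $w=E\|Z\|$ and $\sigma^2=\sup_tE\,t(Z)^2$, where $t$ ranges over the dual unit ball. There is an absolute $c_0>0$ such that, whenever $\log n\le c_0w^2/\sigma^2$,

$$R_n^*\asymp\min(1,w^s),\qquad R_n\asymp\min(1,n^{-1/2}+w^s).$$

**Proof.** The uncorrected average $n^{-1}\sum h(Y_i)$ gives the upper bounds. The lower bound $cn^{-1/2}$ for $R_n$ is obtained as before. It remains to find a $cw$-pair, since (3.1) then applies to $h=\min\{1,\operatorname{dist}(\cdot,\operatorname{supp}P_0)\}^s$.

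Let $L$ be a large absolute constant, and take $c_0<L^{-2}\log2$. If $w\le L\sigma$, then $n=1$. In that case use point masses at zero and at a point of the Cameron–Martin unit ball with norm at least $\sigma/2$. Assume from now on that $w>L\sigma$.

Choose a finite subset $T$ of the dual unit ball with $E\max_Tt(Z)\ge w/2$. Identify its members with vectors of length at most $\sigma$ by writing $t(Z)=\langle t,\zeta\rangle$, where $\zeta$ is an orthonormal basis of the span of these variables. Define the linear map $\Lambda$ by $\Lambda\zeta=E(Z\mid\zeta)$. Then $Z-\Lambda\zeta$ is independent of $\zeta$, and $t(\Lambda x)=\langle t,x\rangle$.

Take partitions for which the sums in (3.2) are at most $Cw$ and whose cells are eventually singletons. Let $t_x$ be the first maximizer of $\langle t,x\rangle$ over $T$. For a cell $A$, put $\bar A=\{x:t_x\in A\}$. Fix a large absolute integer $b$, put $\rho^2=2^{-b-2}$, and let $i_0$ be the least integer with $N_{i_0}\ge(100n)^4$.

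Build a random tree as follows. Generation $i_0$ consists of $N_{i_0}$ independent cells of $\mathcal T_{i_0+b}$, drawn with probabilities $\gamma(\bar A)$. Each member $A$ of generation $i-1$ has $N_i/N_{i-1}$ independent children $A'\subset A$ in $\mathcal T_{i+b}$, drawn with probabilities $\gamma(\bar A')/\gamma(\bar A)$. Stop at a level where the partition consists of singletons. Let $T'$ be the union of the last generation, and let $Q$ be the average of $\gamma(\cdot\mid\bar A)$ over that generation. Then $EQ=\gamma$.

If $X\sim\gamma(\cdot\mid\bar A)$, the density of $\rho X+\sqrt{1-\rho^2}\,\zeta$ with respect to $\gamma$ is $g_A=U_\rho1_{\bar A}/\gamma(\bar A)$. Lemma 2.1(b) gives $\|g_A\|_2^2\le\gamma(\bar A)^{-2\rho^2}$. A member of generation $i$ therefore satisfies

$$E\|g_A\|_2^2\le\sum_{A\in\mathcal T_{i+b}}\gamma(\bar A)^{1-2\rho^2}\le N_{i+b}^{2\rho^2}=N_i^{1/2}.$$

Let $G_i$ be the average of $g_A$ over generation $i$, with $G_{i_0-1}=1$. Given the preceding generation, the children are independent and their densities have their parents' densities as means. Thus $E\|G_i-G_{i-1}\|_2^2\le N_i^{-1/2}$. The final average $G$ satisfies

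$$E\|G-1\|_1\le\sum_{i\ge i_0}N_i^{-1/4}\le\frac2{100n}. \tag{3.3}$$

Put $u(x)=\max_{t\in T'}\langle t,x\rangle$. For $i\ge i_0$, the set $T'$ meets at most $N_i$ cells of $\mathcal T_{i+b}$. Use these cells in (3.2), with the trivial partition for $i<i_0$. For every realization of the tree,

$$\int u\,d\gamma\le C\big(\sigma\sqrt{1+\log n}+2^{-b/2}w\big)\le w/8,$$

provided $b$ and $L$ are large enough. On the other hand, $u(x)=\max_{t\in T}\langle t,x\rangle$ for $Q$-almost every $x$. Gaussian concentration and $EQ=\gamma$ now give, for large $L$,

$$\max\big\{\gamma(u>w/4),\ EQ(u<3w/8)\big\}\le e^{-w^2/(128\sigma^2)}\le\frac1{100n}.$$

By this and (3.3), some tree satisfies $\|G-1\|_1+2Q(u<3w/8)\le4/(100n)$. For that tree, condition $\gamma$ on $\{u\le w/4\}$ and $Q$ on $\{u\ge3w/8\}$. Map both laws by $x\mapsto\rho(1-\rho^2)^{-1/2}\Lambda x$.

The resulting observation laws differ by at most $6/(100n)$. Since $\max_{t\in T'}t(\cdot)$ is 1-Lipschitz, the signal laws are carried by sets at distance at least $\rho w/8$. ∎

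## 4. EXAMPLES

First let $Z\sim N(0,\sigma^2I_d)$. Then $r_m\asymp\underline r_m\asymp\sigma d/\sqrt{d+\log n}$. Theorem 3.4 gives, for every $s>0$ and uniformly in $n,d,\sigma$,

$$R_n\asymp\min\Big\{1,\ \frac1{\sqrt n}+\Big(\frac{\sigma d}{\sqrt{d+\log n}}\Big)^s\Big\},\qquad R_n^W\asymp\frac{\sigma d}{\sqrt{d+\log n}}.$$

For small $\varepsilon$, the least sample size that brings $R_n^W$ down to $\varepsilon\sigma\sqrt d$ satisfies $\log n\asymp d/\varepsilon^2$. Along a sequence of models with $n\to\infty$, we have $R_n=O(n^{-1/2})$ exactly when

$$\sigma=O\big(n^{-1/(2s)}\sqrt{d+\log n}\,/d\big).$$

Next let $\sigma_j\asymp j^{-\alpha}$ with $\alpha>1/2$. As $n\to\infty$, with constants depending on the sequence,

$$r_m\asymp\begin{cases}(\log n)^{1/2-\alpha},&1/2<\alpha<1,\\ (\log\log n)/\sqrt{\log n},&\alpha=1,\\ (\log n)^{-1/2},&\alpha>1.\end{cases}$$

If $\alpha\ne1$, the choice $d=m$ or $d=1$ shows that $\underline r_m\asymp r_m$, so $R_n\asymp r_m^s$ for every $s>0$.

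Brownian error in $L^2[0,1]$ has $\sigma_j=1/\{\pi(j-1/2)\}$ and lies on the boundary $\alpha=1$. Its Wasserstein risk over $\mathcal P$ has exact order $(\log\log n)/\sqrt{\log n}$. Here the single-block bound $\underline r_m$ misses the factor $\log\log n$, which comes from the sharing between blocks in Proposition 3.3.

## 5. DISCUSSION

The Abel-weighted Hermite series, once truncated by total degree and squared, is optimal in order for every Hilbert covariance when $s\le2$. It needs degree of order $\log n$ and corrects only that many principal directions. The risks $R_n$ and $R_n^*$ are worst cases over test functions, and a particular function may be much easier. We have not considered the cost of computing the estimators.

Two questions remain open. For $s>2$ and a general spectrum, Theorem 3.4(c) leaves a gap, and Proposition 3.5 shows that $r_m^s$ is not always the answer. For a general Banach norm, Theorem 3.6 determines the risk only while $\log n\le c_0w^2/\sigma^2$.
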